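\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\hat{\mathbf{1}}_{n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[On vanishing probability interactions]{On vanishing probability interactions: approximate factorization and concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probability measure whose interaction with respect to a symmetric partition lattice is zero need not factorize. We prove that it must factorize approximately when the order of the lattice is bounded. Any set of at most $m$ variables is within $\varepsilon$, in total variation, of being independent of each other variable, with a number of exceptions that depends only on $m$, $\varepsilon$ and the order. The coordinate spaces and the number of variables are arbitrary, and the statement is false for lower sets that are not symmetric. When the minimal partitions excluded from the lattice involve boundedly many variables, as in the generalized Lancaster, generalized Streitberg and size-limited lattices of fixed order, we prove a Hoeffding inequality and obtain the optimal number $O(\varepsilon^{-2})$ of exceptions. For the size-limited lattice of order $k$, zero interaction also implies a Lee--Yang theorem with radius of order $k^{-3}$ and a Berry--Esseen theorem for sums of bounded functions of the coordinates.
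\end{abstract}

\keywords{Partition lattices; Probability interactions; Cumulants; Marcinkiewicz theorem; Concentration inequalities}
\subjclass[2020]{62H20; 06A07; 60E15; 60F05}

\maketitle
\tableofcontents

\section{Introduction}

The interactions of Lancaster \cite{Lancaster} and Streitberg \cite{Streitberg} are signed measures designed to vanish when a joint distribution factorizes, and they underlie several tests of higher-order dependence \cite{SGB,Liu}. Guella \cite{Guella} placed them in a general framework. Each symmetric partition lattice $T$ on $n$ variables defines an interaction $T[P]$. If $T$ has order $k$, the factorizations that it describes have blocks of size at most $k-1$.

It is much less clear what the equation $T[P]=0$ says about $P$. For Gaussian distributions it is equivalent to factorization \cite{Guella}. In general it is not: there are indecomposable solutions for three variables \cite{SGB}, and for every symmetric partition lattice of order at least $3$ \cite{Guella}. The equation expresses $P$ through its marginals of dimension at most $k-1$, and it contains no explicit bound on the dependence within those marginals.

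We show that the positivity of $P$ supplies such a bound. Suppose that $T$ is symmetric of order at most $k$ and that $T[P]=0$. Theorem \ref{thm:order} states that, for every set $A$ of at most $m$ coordinates,
\begin{equation}\label{eq:intro}
\#\{j\notin A:\ \|P_{A\cup\{j\}}-P_{A}\times P_{j}\|>\varepsilon\}\leq N(k,m,\varepsilon),
\end{equation}
where the norm is total variation. The bound does not depend on $n$, on the lattice or on the coordinate spaces. An exact factorization would give the same statement with $\varepsilon=0$ and $N=m(k-2)$. Thus the converse implication, from zero interaction to factorization, holds approximately for every distribution. The result is informative when $n$ is large compared with $k$. Symmetry is essential, as the lower set of noncrossing pairings shows.

Rates are governed by a second parameter, which we call the width of $T$. It is the largest number of variables involved in a minimal partition excluded from the lattice, and it is at most $2k$ for the three families $\Lambda_{k}^{n}$, $\Sigma_{k}^{n}$ and $J_{k}^{n}$ of \cite{Guella}. Theorem \ref{thm:hoeffding} shows that, if $T$ is symmetric, $T[P]=0$ and $(\xi_{1},\ldots,\xi_{n})$ has law $P$, then
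\[
P\Big(\sum_{j=1}^{n}g_{j}(\xi_{j})\geq u\Big)\leq \exp\Big(C-\frac{u^{2}}{4Cn}\Big),\qquad u\geq0,
\]
for all centered functions with $|g_{j}|\leq1$, where $C$ depends only on the width. The inequality survives conditioning on boundedly many coordinates. For bounded width and $m$, this gives $N=O(\varepsilon^{-2})$ in Equation \ref{eq:intro}, which is optimal. The constants in these general results are not explicit.

For the size-limited lattice we obtain more. The equation $J_{k}^{n}[P]=0$ means that no set of $k$ or more variables has a nonzero Streitberg interaction. Under this assumption, Theorem \ref{thm:size} gives a zero-free region of radius $1/(66k^{3})$ for the generating functional of $P$. It also gives Hoeffding and Berry--Esseen inequalities for bounded summands, with constants polynomial in $k$.

These results are analogues of the theorem of Marcinkiewicz \cite{Marcinkiewicz}, according to which a random variable with finitely many nonzero cumulants is Gaussian. That theorem and its version for quantum fields \cite{Robinson} use cumulants with repeated arguments. An interaction involves only distinct coordinates, and leaves the one-dimensional marginals free. The quantitative versions in \cite{MS,DGTT} assume a zero-free region, and the theory of weighted dependency graphs \cite{Feray} assumes bounds on the cumulants. Here no estimate is assumed. For log-linear interactions in a homogeneous pool of binary neurons, the need for interactions of all orders to produce widespread synchrony was observed in \cite{Amari}. Positivity constraints on correlation functions are studied in \cite{KLS}, and approximate independence of typical marginals in \cite{AL}.

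The proof of the concentration inequality starts from polynomial identities among the dilations of a moment polynomial of $P$. As in Good's formula for cumulants \cite{Good}, each term of such an identity is an expectation over independent copies. If concentration failed, one identity would have a term too large to be cancelled by the others.

The text is arranged as follows. Section \ref{sec:cumulants} rewrites interactions in terms of cumulants, and Section \ref{sec:algebra} constructs the polynomial identities. Sections \ref{sec:concentration} and \ref{sec:factorization} prove concentration and approximate factorization. Section \ref{sec:size} treats the size-limited lattices by a separate method.

\section{Interactions and cumulants}\label{sec:cumulants}

Let $X_{1},\ldots,X_{n}$ be measurable spaces, let $P$ be a probability measure on their product, and let $\xi=(\xi_{1},\ldots,\xi_{n})$ have law $P$. We write $P_{F}$ for the marginal on $F$ and $\|\eta\|$ for the total mass of the variation of a signed measure $\eta$. The set $\Pi_{n}$ of partitions of $\{1,\ldots,n\}$ is ordered by refinement, with largest element $\one$, and $P_{\pi}:=\bigtimes_{F\in\pi}P_{F}$.

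We use the terminology of \cite{Guella}. A lower set is a set $T\subseteq\Pi_{n}$ containing $\one$ such that $T^{\circ}:=T\setminus\{\one\}$ is nonempty and closed under refinement. Its interaction is
\[
T[P]:=\sum_{\pi\in T}\mu_{T}(\pi,\one)P_{\pi},
\]
where $\mu_{T}$ is the M\"obius function of $T$. A symmetric partition lattice is a lower set that is invariant under permutations of $\{1,\ldots,n\}$. Its order is one more than the largest block size occurring in $T^{\circ}$.

The support of a partition is the union of its blocks with at least two elements. The three families of order $k$ in \cite{Guella} are obtained by taking for $T^{\circ}$ the partitions with
\begin{enumerate}
\item[$(i)$] support of size at most $k-1$ (the generalized Lancaster lattice $\Lambda_{k}^{n}$);
\item[$(ii)$] at least $n-k+2$ blocks (the generalized Streitberg lattice $\Sigma_{k}^{n}$);
\item[$(iii)$] all blocks of size at most $k-1$ (the size-limited lattice $J_{k}^{n}$).
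\end{enumerate}

\begin{definition}
The width of a lower set $T$ is the largest size of the support of a minimal element of $\Pi_{n}\setminus T^{\circ}$.
\end{definition}

The three families have width at most $k+1$, $2k-2$ and $k$, respectively. If $T$ is symmetric of order $k$, then $T^{\circ}$ contains every partition with support of size at most $k-1$, so the order never exceeds the width.

For a nonempty set $F$, let $\kappa_{F}$ be the Streitberg interaction of $P_{F}$, that is,
\[
\kappa_{F}:=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\,(P_{F})_{\pi},
\]
with the sum taken over the partitions of $F$. Put $\kappa_{\sigma}:=\bigtimes_{F\in\sigma}\kappa_{F}$. For bounded functions $g_{j}$ on $X_{j}$, the number $\kappa_{F}(g):=\int\prod_{j\in F}g_{j}\,d\kappa_{F}$ is the joint cumulant of the variables $g_{j}(\xi_{j})$, $j\in F$. We use two standard facts \cite{Speed,Streitberg}. First,
\begin{equation}\label{eq:momcum}
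P_{\pi}=\sum_{\sigma\leq\pi}\kappa_{\sigma}.
\end{equation}
Second, if $|F|\geq2$, integrating any one coordinate out of $\kappa_{F}$ gives zero. Hence the marginal of $\kappa_{\sigma}$ on a set vanishes unless that set contains the support of $\sigma$.

\begin{lemma}\label{lem:cumulant}
For every lower set $T$,
\[
T[P]=P-\sum_{\sigma\in T^{\circ}}\kappa_{\sigma}=\sum_{\sigma\notin T^{\circ}}\kappa_{\sigma}.
\]
In particular, $J_{k}^{n}[P]=0$ if and only if $\kappa_{F}=0$ whenever $|F|\geq k$.
\end{lemma}

\begin{proof}
By Equation \ref{eq:momcum}, the coefficient of $\kappa_{\sigma}$ in $T[P]$ is $\sum_{\pi\in T,\,\pi\geq\sigma}\mu_{T}(\pi,\one)$. If $\sigma\in T^{\circ}$, this is zero by the M\"obius recursion. Otherwise only $\pi=\one$ occurs and the sum is $1$.

The marginal of $J_{k}^{n}[P]$ on $F$ is therefore the sum of $\kappa_{\sigma}$ over the partitions of $F$ having a block of size at least $k$. The last assertion follows by induction on $|F|$.
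\end{proof}

Fix $k\geq3$. If all blocks of $\sigma$ have size less than $k$, let $a(\sigma)=(a_{2},\ldots,a_{k-1})$, where $a_{r}$ is the number of blocks of size $r$. We write $\min(a,D)$ for the vector with entries $\min(a_{r},D)$.

\begin{definition}
Let $I\subseteq\mathbb{Z}_{\geq0}^{k-2}$. We say that $P$ has type $I$ if $P=\sum_{\sigma}\kappa_{\sigma}$, where $\sigma$ runs over the partitions with all blocks of size less than $k$ and $a(\sigma)\in I$. The set $I$ is $D$-determined if the membership of $a$ in $I$ depends only on $\min(a,D)$.
\end{definition}

If $P$ has type $I$, then so do all its marginals.

\begin{lemma}\label{lem:type}
Let $T$ be a symmetric partition lattice of order at most $k$ and width at most $D$. If $T[P]=0$, then $P$ has a $D$-determined type.
\end{lemma}

\begin{proof}
Let $I$ be the set of $a$ such that $\min(a,D)=a(\pi)$ for some $\pi\in T^{\circ}$. By Lemma \ref{lem:cumulant}, it suffices to show that a partition $\sigma$ with blocks of size less than $k$ belongs to $T^{\circ}$ exactly when $a(\sigma)\in I$.

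If $\sigma\in T^{\circ}$, splitting surplus blocks into singletons shows that $a(\sigma)\in I$. If $\sigma\notin T^{\circ}$, there is $\rho\leq\sigma$ outside $T^{\circ}$ whose support has at most $D$ elements, and so meets at most $D$ blocks of $\sigma$. Splitting only other blocks, we obtain $\sigma'\geq\rho$ with $a(\sigma')=\min(a(\sigma),D)$. Then $\sigma'\notin T^{\circ}$, and symmetry gives $a(\sigma)\notin I$.
\end{proof}

We now fix integers $k\geq3$, $D\geq1$ and $m\geq0$.

\begin{definition}\label{def:system}
A system consists of
\begin{enumerate}
\item[$(i)$] a probability measure $P$ with a $D$-determined type $I\subseteq\mathbb{Z}_{\geq0}^{k-2}$;
\item[$(ii)$] disjoint sets of coordinates $A$ and $B$, with $|A|\leq m$ and $B\neq\emptyset$;
\item[$(iii)$] an event $E$ of positive probability, determined by $(\xi_{i})_{i\in A}$;
\item[$(iv)$] measurable functions $g_{j}:X_{j}\to[-1,1]$, $j\in B$, with $\E g_{j}(\xi_{j})=0$.
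\end{enumerate}
\end{definition}

Given a system, we work in the algebra $\mathcal{A}:=\mathbb{R}[z_{j}:j\in B]/(z_{j}^{2}:j\in B)$, with basis $z^{F}:=\prod_{j\in F}z_{j}$, $F\subseteq B$. Define
\[
Z(z):=\E\Big[\prod_{j\in B}(1+z_{j}g_{j}(\xi_{j}))\,\Big|\,E\Big],\qquad K_{r}:=\sum_{F\subseteq B,\ |F|=r}\kappa_{F}(g)z^{F}.
\]

\begin{lemma}\label{lem:representation}
For every system there are $q_{H}\in\mathcal{A}$, of degree at most $s:=mk+Dk^{2}$, such that
\[
Z=\sum_{H\subseteq\{2,\ldots,k-1\}}q_{H}\prod_{r\in H}e^{K_{r}}\qquad\text{in }\mathcal{A}.
\]
\end{lemma}

\begin{proof}
Pass to the marginal on $A\cup B$ and integrate $\mathbf{1}_{E}\prod_{j\in B}(1+z_{j}g_{j})$ against each $\kappa_{\sigma}$. Let $\tau$ be the family of blocks of $\sigma$ that meet $A$, and let $U(\tau)$ be the set of elements of $B$ in these blocks. They contribute $e_{\tau}z^{U(\tau)}$ for some real $e_{\tau}$, and $|U(\tau)|\leq mk$. Any other block $F$ contributes $1$ if it is a singleton, and $\kappa_{F}(g)z^{F}$ otherwise. Products over overlapping sets vanish in $\mathcal{A}$, so
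\[
P(E)Z=\sum_{\tau}e_{\tau}z^{U(\tau)}\sum_{a:\ a+a(\tau)\in I}\ \prod_{r=2}^{k-1}\frac{K_{r}^{a_{r}}}{a_{r}!}.
\]
The condition on $a$ depends only on $\min(a,D)$. Group the terms by this vector. In each group, the factor indexed by $r$ is either $K_{r}^{i}/i!$ with $i<D$, or $e^{K_{r}}-\sum_{i<D}K_{r}^{i}/i!$. Expanding the products proves the lemma.
\end{proof}

\section{Polynomial identities}\label{sec:algebra}

Motivated by Lemma \ref{lem:representation}, let $y_{2},\ldots,y_{k-1}$ and $c_{H,i}$, for $H\subseteq\{2,\ldots,k-1\}$ and $0\leq i\leq s$, be indeterminates. Let $\mathbb{F}$ be the field that they generate over $\mathbb{Q}$. For integers $v\geq1$, define the nonzero elements
\[
f_{v}:=\sum_{H}\Big(\sum_{i=0}^{s}c_{H,i}v^{i}\Big)\prod_{r\in H}y_{r}^{v^{r}}.
\]
The decisive feature is that no exponent is linear in $v$.

By a degree on $\mathbb{F}$ we mean the negative of a valuation that is trivial on $\mathbb{Q}$. Thus $\deg$ is a homomorphism from $\mathbb{F}^{*}$ to a totally ordered abelian group, it vanishes on $\mathbb{Q}^{*}$, and $\deg(x+x')\leq\max(\deg x,\deg x')$, with $\deg0=-\infty$. Equality holds when $\deg x\neq\deg x'$.

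\begin{lemma}\label{lem:degree}
For every degree on $\mathbb{F}$ there are a set $H\subseteq\{2,\ldots,k-1\}$ and a group element $c$ such that
\[
\deg f_{v}=c+\sum_{r\in H}v^{r}\deg y_{r}
\]
for infinitely many integers $v\geq1$.
\end{lemma}

\begin{proof}
Let $H_{0}:=\{r:\deg y_{r}=0\}$ and write
\[
f_{v}=\sum_{H\cap H_{0}=\emptyset}h_{H}(v)\prod_{r\in H}y_{r}^{v^{r}},\qquad h_{H}(v):=\sum_{H'\subseteq H_{0}}\sum_{i=0}^{s}c_{H\cup H',i}v^{i}\prod_{r\in H'}y_{r}^{v^{r}}.
\]
Each $h=h_{H}$ is a sequence of nonzero elements of $\mathbb{F}$, defined for all $v\in\mathbb{Z}$.

Let $\mathcal{B}$ be the $\mathbb{Q}$-algebra of sequences generated by $v\mapsto v$ and $v\mapsto y_{r}^{\pm v^{i}}$, where $r\in H_{0}$ and $0\leq i\leq r$. It is Noetherian and invariant under shifts, and all values of its elements have degree at most $0$. Every shift of $h$ lies in the $\mathcal{B}$-module generated by the finitely many constant sequences $c_{H',i}$. By the ascending chain condition, for each choice of sign there are $p\geq1$ and $b_{i}\in\mathcal{B}$ such that
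\[
h(v\pm p)=\sum_{i=0}^{p-1}b_{i}(v)h(v\pm i),\qquad v\in\mathbb{Z}.
\]
With the plus sign, each value of $\deg h$ is at most the largest of the $p$ preceding values. Hence $\deg h_{H}$ attains a maximum $c_{H}$ on the positive integers. With the minus sign, each value is at most some later value, so this maximum is attained infinitely often.

The polynomials $c_{H}+\sum_{r\in H}v^{r}\deg y_{r}$, for $H\cap H_{0}=\emptyset$, are distinct. A nonzero polynomial with coefficients in an ordered abelian group has a constant nonzero sign at all large integers. To see this, map the convex subgroup generated by its largest coefficient in absolute value to $\mathbb{R}$ by a nonzero order-preserving homomorphism. Hence one of our polynomials strictly exceeds all the others for large $v$. For the corresponding $H$, it equals $\deg f_{v}$ whenever $v$ is large and $\deg h_{H}(v)=c_{H}$.
\end{proof}

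A monomial is a formal expression $M=y_{2}^{\ell}f_{v_{1}}\cdots f_{v_{p}}$, with $\ell\in\mathbb{Z}$ and $p\geq0$. Given a real sequence $w$ and $\beta\in[0,\infty]$, its weight is
\[
\wt(M):=\ell\beta+w(v_{1})+\cdots+w(v_{p}),
\]
where $0\cdot\infty=0$. The passage from weights to valuations in the next proof goes back to Bergman \cite{Bergman}.

\begin{lemma}\label{lem:identity}
Suppose that $v\leq w(v)\leq v^{2}$ for all integers $v\geq1$, and that $\beta\notin(0,1]$. Then there is an identity
\[
M_{0}=\lambda_{1}M_{1}+\cdots+\lambda_{q}M_{q}
\]
in $\mathbb{F}$, with rational $\lambda_{i}$ and monomials $M_{i}$, such that $M_{0}$ has $\ell=0$ and $\wt(M_{i})<\wt(M_{0})$ for all $i\geq1$.
\end{lemma}

\begin{proof}
Allow negative powers of the $f_{v}$ for the moment, extending the weight in the obvious way. The monomials of nonpositive weight span a subring $R$ of $\mathbb{F}$ over $\mathbb{Q}$, and those of negative weight span an ideal $\mathfrak{a}$ of $R$. If $1\in\mathfrak{a}$, clearing the negative powers of the $f_{v}$ gives the required identity.

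Suppose that $1\notin\mathfrak{a}$. By Chevalley's extension theorem \cite[Theorem 10.2]{Matsumura}, some valuation ring of $\mathbb{F}$ contains $R$ and has $\mathfrak{a}$ inside its maximal ideal. For the associated degree, negative weight implies negative degree. Taking inverses, positive weight implies positive degree. Thus every monomial of degree zero has weight zero.

Apply Lemma \ref{lem:degree}, and let $\mathcal{V}$ be the infinite set of integers it provides. Put $\iota=1$ if $2\in H$ and $\iota=0$ otherwise. Let $(n_{v})_{v\in\mathcal{V}}$ be finitely supported integers such that
\begin{equation}\label{eq:annihilate}
\sum_{v}n_{v}=0,\qquad\sum_{v}n_{v}v^{r}=0\quad(3\leq r\leq k-1),
\end{equation}
and put $\ell:=\sum_{v}n_{v}v^{2}$. Then $y_{2}^{-\iota\ell}\prod_{v}f_{v}^{n_{v}}$ has degree zero, so
\[
\sum_{v}n_{v}w(v)=\iota\ell\beta.
\]
Distinct powers of $v$ are linearly independent on $\mathcal{V}$, so some solution of Equation \ref{eq:annihilate} has $\ell\neq0$. Therefore $b:=\iota\beta$ is finite, and $w(v)-bv^{2}$ is annihilated by every integer solution of Equation \ref{eq:annihilate}. On $\mathcal{V}$, it is consequently a real linear combination of $1,v^{3},\ldots,v^{k-1}$.

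The bounds $v\leq w(v)\leq v^{2}$ force this combination to be constant, and then force $0<b\leq1$. Hence $\beta\in(0,1]$, a contradiction.
\end{proof}

\section{Concentration for symmetric partition lattices}\label{sec:concentration}

For a system as in Definition \ref{def:system}, write
\[
N:=|B|,\qquad S:=\sum_{j\in B}g_{j}(\xi_{j}),\qquad\psi(t):=\log\E[e^{tS}\mid E].
\]
The function $\psi$ is convex, $\psi(0)=0$ and $\psi(t)\leq N|t|$. Let $\Gamma$ be the covariance matrix of $(g_{j}(\xi_{j}))_{j\in B}$ under $P$, without conditioning. Let $\|\Gamma\|$ be its operator norm, and let $\gamma^{2}:=\sum_{i,j}\Gamma_{ij}=\Var(S)$.

The next lemma compares $\psi$ with the Gaussian expression $\gamma^{2}t^{2}/2$. The parameters $k,D,m$ remain fixed, and the index of the sequence is omitted.

\begin{lemma}\label{lem:key}
Consider a sequence of systems and of numbers $t>0$ with $\psi(t)>0$ such that
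\begin{enumerate}
\item[$(i)$] $t^{2}\|\Gamma\|\to0$ and $1+Nt^{2}+Nt^{4}\|\Gamma\|^{2}=o(\psi(t))$;
\item[$(ii)$] $\psi(vt)\leq v^{2}\psi(t)$ for every integer $v\geq1$.
\end{enumerate}
Then every limit point in $[0,\infty]$ of $\gamma^{2}t^{2}/(2\psi(t))$ belongs to $(0,1]$.
\end{lemma}

\begin{proof}
Since $\psi(t)\leq Nt$, condition $(i)$ gives $t\to0$. Convexity gives $\psi(vt)\geq v\psi(t)$. If the conclusion fails, we can pass to a subsequence along which
\[
\frac{\gamma^{2}t^{2}}{2\psi(t)}\to\beta\notin(0,1],\qquad\frac{\psi(vt)}{\psi(t)}\to w(v)\in[v,v^{2}]\quad\text{for all }v\geq1.
\]
Fix an identity as in Lemma \ref{lem:identity}. It holds in the ring $\mathbb{Q}[y_{r}^{\pm1},c_{H,i}]$. Map this ring to $\mathcal{A}$ by sending $y_{r}$ to $e^{K_{r}}$ and $c_{H,i}$ to the homogeneous part of degree $i$ of $q_{H}$. By Lemma \ref{lem:representation}, the image of $f_{v}$ is $Z(vz)$. Then apply the linear functional $z^{F}\mapsto t^{|F|}$, and denote by $\langle M\rangle$ the number obtained from a monomial $M$. We have
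\begin{equation}\label{eq:evaluated}
\langle M_{0}\rangle=\lambda_{1}\langle M_{1}\rangle+\cdots+\lambda_{q}\langle M_{q}\rangle.
\end{equation}

Let $M=y_{2}^{\ell}f_{v_{1}}\cdots f_{v_{p}}$. Take independent vectors $\xi^{1},\ldots,\xi^{p}$ with law $P(\,\cdot\mid E)$ and put $W_{j}:=\sum_{a=1}^{p}v_{a}g_{j}(\xi_{j}^{a})$. Let $G=\Gamma^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. Wick's formula gives $e^{\ell K_{2}}=\E\prod_{j}(1+\sqrt{\ell}z_{j}G_{j})$ in $\mathcal{A}$, with $\sqrt{\ell}$ imaginary when $\ell<0$. Since $(1+z_{j}x)(1+z_{j}x')=1+z_{j}(x+x')$ in $\mathcal{A}$, we obtain
\[
\langle M\rangle=\E\prod_{j\in B}\big(1+tW_{j}+\sqrt{\ell}\,tG_{j}\big).
\]
Below, $C_{M}$ depends only on $M$, and the estimates hold far enough along the sequence.

If $\ell=0$, the inequality $1+x\geq e^{x-x^{2}}$, valid for $|x|\leq1/2$, shows that $\langle M\rangle>0$ and
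\begin{equation}\label{eq:lower}
\log\langle M\rangle\geq\sum_{a}\psi(v_{a}t)-C_{M}Nt^{2}.
\end{equation}

For an upper bound with arbitrary $\ell$, we use
\[
\E\,Q(\zeta)=\E\big[Q(\zeta+\theta)e^{-\theta\cdot\zeta-\theta\cdot\theta/2}\big].
\]
This holds for every polynomial $Q$ and real $\theta$, and hence for complex $\theta$, with the dot product extended bilinearly. Choose $\theta=\sqrt{\ell}\,t\,\Gamma^{1/2}\mathbf{1}$, where $\mathbf{1}$ is the vector of ones. Then
\[
\langle M\rangle=\E\Big[e^{-\sqrt{\ell}\,t\sum_{j}G_{j}-\ell\gamma^{2}t^{2}/2}\prod_{j}(1+u_{j})\Big],\qquad u_{j}:=tW_{j}+\sqrt{\ell}\,tG_{j}+\ell t^{2}(\Gamma\mathbf{1})_{j}.
\]
Every complex $u$ satisfies $|1+u|\leq\exp(\operatorname{Re}u+|u|^{2}/2)$. The terms linear in $G$ cancel, leaving
\[
|\langle M\rangle|\leq e^{\ell\gamma^{2}t^{2}/2}\,\E\exp\Big(t\sum_{j}W_{j}+\frac{1}{2}\sum_{j}|u_{j}|^{2}\Big).
\]
Moreover,
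\[
\sum_{j}|u_{j}|^{2}\leq3Nt^{2}\Big(\sum_{a}v_{a}\Big)^{2}+3|\ell|t^{2}\sum_{j}G_{j}^{2}+3\ell^{2}Nt^{4}\|\Gamma\|^{2}.
\]
Once $3|\ell|t^{2}\|\Gamma\|\leq1/2$, diagonalizing $\Gamma$ gives
\[
\E\exp\Big(\frac{3}{2}|\ell|t^{2}\sum_{j}G_{j}^{2}\Big)\leq\exp(3|\ell|t^{2}\tr\Gamma)\leq\exp(3|\ell|Nt^{2}).
\]
By independence,
\begin{equation}\label{eq:upper}
\log|\langle M\rangle|\leq\frac{\ell\gamma^{2}t^{2}}{2}+\sum_{a}\psi(v_{a}t)+C_{M}\big(Nt^{2}+Nt^{4}\|\Gamma\|^{2}\big).
\end{equation}

Divide Equations \ref{eq:lower} and \ref{eq:upper} by $\psi(t)$. Their right sides then converge to $\wt(M)$. Since $\psi(t)\to\infty$ and $\wt(M_{i})<\wt(M_{0})$, we get $\langle M_{i}\rangle/\langle M_{0}\rangle\to0$ for every $i\geq1$. This contradicts Equation \ref{eq:evaluated}.
\end{proof}

To control $\|\Gamma\|$ we use the little Grothendieck theorem \cite[Section 5]{Pisier}, in the following form. Suppose that $\Gamma$ is a real positive semidefinite $N\times N$ matrix and $x^{\top}\Gamma x\leq LN$ on $[-1,1]^{N}$. Then there is a diagonal matrix $\Delta$ such that $\Delta-\Gamma$ is positive semidefinite and $\tr\Delta\leq\pi LN/2$. Discarding the indices with $\Delta_{jj}>8L$, we obtain:
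\begin{equation}\label{eq:delete}
\text{after deleting at most $N/4$ indices, the submatrix has norm at most $8L$.}
\end{equation}

\begin{lemma}\label{lem:variance}
There is $L_{0}=L_{0}(k,D)$ such that $\gamma^{2}\leq L_{0}N$ for every system.
\end{lemma}

\begin{proof}
We may take $A=\emptyset$ and omit the conditioning. For a given system, let $L$ be the maximum of
\[
\frac{1}{|B'|}\Var\Big(\sum_{j\in B'}x_{j}g_{j}(\xi_{j})\Big)
\]
over nonempty $B'\subseteq B$ and $x\in[-1,1]^{B'}$. Suppose that $L\to\infty$ along a sequence.

Restrict to a maximizing set, absorb the $x_{j}$ into the $g_{j}$, and delete indices as in Equation \ref{eq:delete}. By maximality, the sum over the deleted indices has at most half the standard deviation of the full sum. The remaining system therefore satisfies
\[
\gamma^{2}\geq LN/4,\qquad\|\Gamma\|\leq8L.
\]
Since $\E\cosh(S/\gamma)\geq3/2$, after changing the sign of all $g_{j}$ if necessary we have $\psi(1/\gamma)\geq\log(3/2)>1/4$. As $\psi(t)\leq Nt$, there is a largest $t_{1}$ with $\psi(t_{1})=\gamma^{2}t_{1}^{2}/4$, and $t_{1}\geq1/\gamma$.

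Let $t$ maximize $\psi(t)/t^{2}$ on $[L^{1/4}t_{1},\infty)$. Then condition $(ii)$ of Lemma \ref{lem:key} holds. Convexity gives $\psi(L^{1/4}t_{1})\geq L^{1/4}\psi(t_{1})$, so
\[
\frac{\gamma^{2}t^{2}}{4L^{1/4}}\leq\psi(t)\leq\frac{\gamma^{2}t^{2}}{4}.
\]
The lower bound implies $\psi(t)\geq L^{1/4}/4$ and $\psi(t)\geq L^{3/4}Nt^{2}/16$. Comparing with $\psi(t)\leq Nt$ gives $t\leq16L^{-3/4}$. Hence
\[
t^{2}\|\Gamma\|=O(L^{-1/2}),\qquad Nt^{4}\|\Gamma\|^{2}=O(L^{1/2}Nt^{2})=o(\psi(t)),
\]
and condition $(i)$ holds too. But $\gamma^{2}t^{2}/(2\psi(t))\geq2$, contradicting Lemma \ref{lem:key}.
\end{proof}

\begin{lemma}\label{lem:subgaussian}
There is $C=C(k,D,m)$ such that $\psi(t)\leq C(1+Nt^{2})$ for every system and every real $t$.
\end{lemma}

\begin{proof}
First consider only systems with $\|\Gamma\|\leq8L_{0}$. Suppose that the maximum of $\psi(t)/(1+Nt^{2})$ tends to infinity along a sequence of them. Choose a maximizer $t$, which we may take positive by changing signs. Then $\psi(vt)\leq v^{2}\psi(t)$ for $v\geq1$, and $t\to0$ because $\psi(t)\leq Nt$. Both conditions of Lemma \ref{lem:key} hold. However, $\gamma^{2}t^{2}\leq L_{0}Nt^{2}=o(\psi(t))$, a contradiction. So these systems satisfy the assertion with some constant $C_{0}>0$.

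For a general system, Lemma \ref{lem:variance} applies to every subset of $B$ and to all functions $x_{j}g_{j}$ with $|x_{j}|\leq1$. Repeated use of Equation \ref{eq:delete} partitions $B$ into sets $B_{1},B_{2},\ldots$ with $|B_{r}|\leq4^{1-r}N$, each having a covariance matrix of norm at most $8L_{0}$. H\"older's inequality with exponents $2^{r}$ gives
\[
\psi(t)\leq\sum_{r}2^{-r}C_{0}\big(1+|B_{r}|4^{r}t^{2}\big)\leq C_{0}(1+4Nt^{2}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hoeffding}
For all $D$ and $m$ there is $C=C(D,m)$ with the following property. Let $T\subseteq\Pi_{n}$ be a symmetric partition lattice of width at most $D$, and suppose that $T[P]=0$. Let $A$ and $B\neq\emptyset$ be disjoint sets of coordinates with $|A|\leq m$. Let $E$ be an event of positive probability determined by $(\xi_{i})_{i\in A}$. If $g_{j}:X_{j}\to[-1,1]$ are measurable and $\E g_{j}(\xi_{j})=0$, then
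\[
P\Big(\sum_{j\in B}g_{j}(\xi_{j})\geq u\,\Big|\,E\Big)\leq\exp\Big(C-\frac{u^{2}}{4C|B|}\Big),\qquad u\geq0.
\]
In particular, for $\Lambda_{k}^{n}$, $\Sigma_{k}^{n}$ and $J_{k}^{n}$, the constant depends only on $k$ and $m$.
\end{theorem}

\begin{proof}
The order is at most the width, so Lemma \ref{lem:type} applies with $k=\max(D,3)$. Use Lemma \ref{lem:subgaussian} and the exponential Markov inequality with $t=u/(2C|B|)$.
\end{proof}

\section{Approximate factorization}\label{sec:factorization}

The constant in Lemma \ref{lem:subgaussian} does not depend on $P(E)$. This is what allows us to reach total variation on arbitrary spaces.

\begin{theorem}\label{thm:width}
Let $T$ be a symmetric partition lattice of width at most $D$, and suppose that $T[P]=0$. There is $C=C(D,m)$ such that, for all disjoint sets of coordinates $A,B$ with $|A|\leq m$,
\[
\sum_{j\in B}\|P_{A\cup\{j\}}-P_{A}\times P_{j}\|\leq C\sqrt{|B|}.
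\]
Consequently, at most $C^{2}\varepsilon^{-2}$ indices $j\notin A$ satisfy $\|P_{A\cup\{j\}}-P_{A}\times P_{j}\|>\varepsilon$. The same conclusions hold, with $C=C(k,D,m)$, whenever $P$ has a $D$-determined type in $\mathbb{Z}_{\geq0}^{k-2}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:type}, it suffices to prove the last assertion. Let $E$ be an event of positive probability determined by the coordinates in $A$, and put $\eta_{j}^{E}:=P(\xi_{j}\in\cdot\mid E)-P_{j}$. Choose $h_{j}$ with $|h_{j}|\leq1$ and $\int h_{j}\,d\eta_{j}^{E}=\|\eta_{j}^{E}\|$. Set $g_{j}:=(h_{j}-\E h_{j}(\xi_{j}))/2$. Jensen's inequality and Lemma \ref{lem:subgaussian}, at $t=|B|^{-1/2}$, give
\[
\sum_{j\in B}\|\eta_{j}^{E}\|=2\,\E[S\mid E]\leq2\psi(t)/t\leq C\sqrt{|B|}.
\]
Finite unions of measurable rectangles form an algebra that generates the product $\sigma$-algebra. Therefore
\[
\|P_{A\cup\{j\}}-P_{A}\times P_{j}\|=\sup_{\mathcal{E}}\sum_{E\in\mathcal{E}}P(E)\|\eta_{j}^{E}\|,
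\]
where $\mathcal{E}$ runs over the finite measurable partitions of $\prod_{i\in A}X_{i}$ and null cells are omitted. These sums increase under refinement, so a single partition approximates the suprema for all $j\in B$. Averaging the preceding bound over its cells proves the inequality. Taking for $B$ the set of exceptional indices gives the count.
\end{proof}

We can now remove the restriction on the width, at the cost of the rate.

\begin{theorem}\label{thm:order}
For all $k$, $m$ and $\varepsilon>0$ there is $N=N(k,m,\varepsilon)$ with the following property. If $T\subseteq\Pi_{n}$ is a symmetric partition lattice of order at most $k$ and $T[P]=0$, then every set $A$ of at most $m$ coordinates satisfies
\[
\#\{j\notin A:\ \|P_{A\cup\{j\}}-P_{A}\times P_{j}\|>\varepsilon\}\leq N.
\]
\end{theorem}

\begin{proof}
We may assume $k\geq3$. Suppose that there are $T_{\nu},P^{\nu},A_{\nu}$ for which the number of exceptional indices tends to infinity. By symmetry and Lemma \ref{lem:cumulant}, $P^{\nu}$ has type $I_{\nu}:=\{a(\sigma):\sigma\in T_{\nu}^{\circ}\}$. This set is closed downwards in the coordinatewise order. Along a subsequence, the indicators of the $I_{\nu}$ converge pointwise to the indicator of a set $I$, which is also closed downwards.

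By Dickson's lemma, every subset of $\mathbb{Z}_{\geq0}^{k-2}$ has finitely many minimal elements. If $D\geq1$ bounds the entries of the minimal elements of the complement of $I$, then $I$ is $D$-determined. Let $C=C(k,D,m)$ be as in Theorem \ref{thm:width}, and fix an integer $N>C^{2}\varepsilon^{-2}$.

For large $\nu$, the sets $I_{\nu}$ and $I$ agree on all vectors with entries at most $N+m$, and we can choose a set $B_{\nu}$ of $N$ exceptional indices. The marginal of $P^{\nu}$ on $A_{\nu}\cup B_{\nu}$ then has type $I$. This contradicts Theorem \ref{thm:width}.
\end{proof}

Adding coordinates one at a time, we deduce that for $n>m$ all but a fraction $mN/(n-m)$ of the $m$-dimensional marginals are within $m\varepsilon$ of the product of their one-dimensional marginals. The next two examples show that symmetry cannot be dropped and that the rate in Theorem \ref{thm:width} cannot be improved.

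\begin{lemma}
For every $n\geq4$ there are a lower set $T\subseteq\Pi_{n}$ of width $4$, with all blocks in $T^{\circ}$ of size at most $2$, and a probability measure $P$ on $\{-1,1\}^{n}$, such that $T[P]=0$ and $\|P_{\{i,j\}}-P_{i}\times P_{j}\|=1/4$ for all $i\neq j$.
\end{lemma}

\begin{proof}
Let $T^{\circ}$ consist of the noncrossing partitions with blocks of size at most $2$. The minimal excluded partitions are single triples and two crossing pairs.

Let $V$ have the semicircle law on $[-1,1]$. Its odd moments vanish, and $4^{r}\E V^{2r}$ is the number of noncrossing pairings of $2r$ points. Given $V$, let the $\xi_{j}$ be independent signs with mean $V$. They are centered with covariances $1/4$, which gives the stated norm. For each $F$, the integral of $\prod_{j\in F}x_{j}$ against $\sum_{\sigma\in T^{\circ}}\kappa_{\sigma}$ is $4^{-|F|/2}$ times the number of noncrossing pairings of $F$. This equals $\E V^{|F|}$, the integral against $P$. Lemma \ref{lem:cumulant} gives $T[P]=0$.
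\end{proof}

\begin{lemma}
For every $n\geq4$ there is a probability measure $P$ on a product of $n$ finite sets such that $T[P]=0$ for all symmetric partition lattices of order at least $4$, and $\|P_{\{j,n\}}-P_{j}\times P_{n}\|=(n-1)^{-1/2}$ for all $j<n$.
\end{lemma}

\begin{proof}
Put $N=n-1$, $X_{j}=\{-1,1\}$ for $j\leq N$, and $X_{n}=\{-1,1\}^{N}$. Write $y$ for the last coordinate. Let $P$ have the following density with respect to the uniform measure:
\[
\frac{1}{2}\Big(1+\frac{1}{\sqrt{N}}\sum_{j}x_{j}y_{j}\Big)^{2}=1+\frac{1}{\sqrt{N}}\sum_{j}x_{j}y_{j}+\frac{1}{N}\sum_{i<j}x_{i}x_{j}y_{i}y_{j}.
\]
All one-dimensional marginals are uniform. Products of centered functions over a set $F$ with $|F|\geq2$ have mean zero unless $n\in F$ and $|F|\leq3$. Two such sets always meet, so the same restriction holds for $\kappa_{F}$, and $\kappa_{\sigma}=0$ whenever the support of $\sigma$ has more than three elements. Lemma \ref{lem:cumulant} applies. Finally, $P_{\{j,n\}}$ has density $1+x_{j}y_{j}/\sqrt{N}$.
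\end{proof}

We do not know whether the constants in Theorems \ref{thm:hoeffding} and \ref{thm:width} can be chosen to depend on the order instead of the width.

\section{Size-limited symmetric lattices}\label{sec:size}

Zero interaction does not imply a central limit theorem for every symmetric lattice. On $\{-1,1\}^{n}$, the measure with density $(\sum_{j}x_{j})^{2}/n$ relative to the uniform measure satisfies $\Lambda_{3}^{n}[P]=0$. Under it, $n^{-1/2}\sum_{j}\xi_{j}$ has the limiting density $x^{2}e^{-x^{2}/2}/\sqrt{2\pi}$. We show that the size-limited lattices behave better.

For a tuple $g$ of bounded measurable functions, let $\|g\|_{\infty}$ be the largest of their supremum norms. We recall three classical inequalities \cite{BE}, due to Markov, Chebyshev and Bernstein. If a polynomial $q$ of degree at most $k$ satisfies $|q|\leq1$ on $[-1,1]$, then
\[
\max_{[-1,1]}|q'|\leq k^{2},\qquad|q(\pm\cosh x)|\leq\cosh(kx),\qquad|q(ix)|\leq e^{k|x|}\quad(x\in\mathbb{R}).
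\]

\begin{lemma}\label{lem:gradient}
Suppose that $J_{k}^{n}[P]=0$. Fix a coordinate $a$ and a measurable $h:X_{a}\to\mathbb{C}$ with $|h|\leq1$. For $g=(g_{j})_{j\neq a}$, define
\[
p(g):=\sum_{F\not\ni a}\int h\prod_{j\in F}g_{j}\,d\kappa_{F\cup\{a\}}.
\]
Then $|p(g)|\leq12$ for all complex $g$ with $\|g\|_{\infty}\leq1/(32k^{3})$.
\end{lemma}

\begin{proof}
It suffices to prove the bound $6$ for real $h$. By Lemma \ref{lem:cumulant}, $p$ is a polynomial of degree at most $k$. Put $r:=1/(16k^{2})$, and let $M<\infty$ be the supremum of $|p(g)|$ over real $g$ with $\|g\|_{\infty}\leq r$.

Fix such a $g$ and let $W:=\prod_{j\neq a}(1+g_{j}(\xi_{j}))>0$. Let $g^{\xi}$ be the tuple obtained by dividing each function $g_{j}$ by the number $1+g_{j}(\xi_{j})$. Grouping Equation \ref{eq:momcum} by the block that contains $a$, we obtain
\[
\E[h(\xi_{a})W]=\sum_{F\not\ni a}\Big(\int h\prod_{j\in F}g_{j}\,d\kappa_{F\cup\{a\}}\Big)\E\prod_{j\notin F\cup\{a\}}(1+g_{j}(\xi_{j}))=\E[p(g^{\xi})W].
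\]
Thus a weighted average of $p(g^{\xi})$ has absolute value at most $1$. Also, $\|g^{\xi}-g\|_{\infty}\leq2r^{2}$.

On the real ball of radius $r':=r(1+2r)$, Chebyshev's inequality gives $|p|\leq M\cosh(2k\sqrt{r})\leq2M$. If $u$ and $v$ lie in this ball, Markov's inequality on the segments from $u$ to $\pm v$ gives $|p'(u)(\pm v-u)|\leq4k^{2}M$. Subtracting, $|p'(u)v|\leq4k^{2}M$. Hence
\[
|p(g^{\xi})-p(g)|\leq\frac{4k^{2}M}{r'}\,2r^{2}\leq\frac{M}{2}.
\]
It follows that $M\leq1+M/2$, so $M\leq2$.

Now let $g=u+iv$ with $u,v$ real and $\|g\|_{\infty}\leq r/(2k)$. The polynomial $\lambda\mapsto p(u+\lambda v)$ is bounded by $2$ on $[-k,k]$. By Bernstein's inequality, its modulus at $\lambda=i$ is at most $2e<6$.
\end{proof}

Lemma \ref{lem:gradient} does not bound the sum of the absolute values of the cumulants, which is what the usual convergence criteria for cluster expansions require \cite{SS}. The next lemma needs only a bound on the gradient. Applying first-order differential operators one variable at a time is a method of \cite{LS,MSS}. Here the Schwarz--Pick inequality closes the induction.

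\begin{lemma}\label{lem:barrier}
Let $K$ be holomorphic on the polydisc $\{x\in\mathbb{C}^{n}:|x_{j}|<R\}$, and suppose that $|\partial_{j}K|\leq b$ there for all $j$, where $b>0$. Define
\[
Z(z):=\Big[\prod_{j=1}^{n}(1+z_{j}\partial_{j})e^{K}\Big](0).
\]
If $|z_{j}|\leq(b+2/R)^{-1}$ for all $j$, then $Z(z)\neq0$ and $|\partial Z/\partial z_{j}|\leq b\,\big|Z|_{z_{j}=0}\big|$ for all $j$.
\end{lemma}

\begin{proof}
Put $Q_{0}:=e^{K}$ and $Q_{a}:=[(1+z_{a}\partial_{a})Q_{a-1}]_{x_{a}=0}$. We show by induction that, on the polydisc in the remaining variables, $Q_{a}$ has no zeros and $|\partial_{j}Q_{a}|\leq b|Q_{a}|$ for $j>a$.

Let $u_{j}:=\partial_{j}Q_{a-1}/Q_{a-1}$. At $x_{a}=0$ we have $Q_{a}=Q_{a-1}(1+z_{a}u_{a})\neq0$. Since $\partial_{j}u_{a}=\partial_{a}u_{j}$,
\[
\frac{\partial_{j}Q_{a}}{Q_{a}}=u_{j}+\frac{z_{a}\,\partial_{a}u_{j}}{1+z_{a}u_{a}}.
\]
The Schwarz--Pick inequality in the variable $x_{a}$ gives, at $x_{a}=0$,
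\[
|\partial_{a}u_{j}|\leq\frac{b^{2}-|u_{j}|^{2}}{bR}\leq\frac{2}{R}(b-|u_{j}|).
\]
Our hypothesis is $2|z_{a}|/R\leq1-b|z_{a}|$. Hence $|\partial_{j}Q_{a}/Q_{a}|\leq|u_{j}|+(b-|u_{j}|)=b$, completing the induction.

Finally, $Z(z)=Q_{n}\neq0$. The bound for $j=n$ is $|\partial_{n}Q_{n-1}(0)|\leq b|Q_{n-1}(0)|$, and the variables can be taken in any order.
\end{proof}

\begin{theorem}\label{thm:size}
Let $2\leq k\leq n$ and suppose that $J_{k}^{n}[P]=0$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[$(i)$] $\E\prod_{j}(1+g_{j}(\xi_{j}))\neq0$ for all complex measurable $g$ with $\|g\|_{\infty}\leq1/(66k^{3})$.
\item[$(ii)$] Let $h_{j}:X_{j}\to[-1,1]$ be measurable with $\E h_{j}(\xi_{j})=0$. Then, for all $t\in\mathbb{R}^{n}$,
\[
\E\exp\Big(\sum_{j}t_{j}h_{j}(\xi_{j})\Big)\leq\exp\Big(Ck^{3}\sum_{j}t_{j}^{2}\Big).
\]
\item[$(iii)$] With $h_{j}$ as in $(ii)$, suppose that $S=\sum_{j}h_{j}(\xi_{j})$ has variance $\gamma^{2}>0$. If $\Phi$ is the standard normal distribution function, then
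\[
\sup_{x\in\mathbb{R}}|P(S\leq\gamma x)-\Phi(x)|\leq C\min\Big\{\frac{k^{6}n}{\gamma^{3}},\ \frac{k^{3}\log n}{\gamma}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho:=1/(66k^{3})$. For a complex tuple $u$ with $\|u\|_{\infty}\leq1$, let $K(x):=\sum_{F\neq\emptyset}\kappa_{F}(u)x^{F}$. By Lemma \ref{lem:gradient}, it satisfies Lemma \ref{lem:barrier} with $b=12$ and $R=1/(32k^{3})$, and $\rho\leq(b+2/R)^{-1}$. By Equation \ref{eq:momcum}, the function $Z$ in that lemma is $\E\prod_{j}(1+z_{j}u_{j}(\xi_{j}))$. This proves $(i)$. It also shows that, if $\|g\|_{\infty}\leq\rho$ and $h$ is bounded,
\begin{equation}\label{eq:ratio}
\Big|\E\Big[h(\xi_{j})\prod_{a\neq j}(1+g_{a}(\xi_{a}))\Big]\Big|\leq12\|h\|_{\infty}\Big|\E\prod_{a\neq j}(1+g_{a}(\xi_{a}))\Big|.
\end{equation}

The remaining steps are standard consequences of such a bound; compare \cite{CLV}. Let $\delta:=\rho/2$, and take $g_{j}=e^{t_{j}h_{j}}-1$ with complex $|t_{j}|\leq\delta$. By $(i)$, the function $\Psi(t):=\log\E\exp(\sum_{j}t_{j}h_{j}(\xi_{j}))$ is holomorphic on this polydisc. Equation \ref{eq:ratio}, applied to $h_{j}e^{t_{j}h_{j}}$ and to $g_{j}$, gives
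\[
|\partial_{j}\Psi|\leq\frac{12(1+\rho)}{1-12\rho}\leq13.
\]
By Cauchy's estimate, when $\|t\|_{\infty}\leq\delta/2$ each row of the Hessian of $\Psi$ has absolute sum at most $26/\delta$. The Hessian is symmetric, so its operator norm has the same bound. Thus $\Psi(t)\leq(13/\delta)\sum_{j}t_{j}^{2}$ for real $t$ in this range. For a coordinate with $|t_{j}|>\delta/2$, use instead $t_{j}h_{j}\leq2t_{j}^{2}/\delta$. This proves $(ii)$.

For $(iii)$, the function $\psi(\tau):=\Psi(\tau,\ldots,\tau)$ satisfies $|\psi'|\leq13n$ for $|\tau|\leq\delta$. Cauchy's estimates give $\gamma^{2}\leq13n/\delta$ and
\[
|\psi(\tau)-\gamma^{2}\tau^{2}/2|\leq9n|\tau|^{3}/\delta^{2},\qquad|\tau|\leq\delta/2.
\]
Let $U:=\gamma^{3}\delta^{2}/(36n)$. For real $|x|\leq U$ we have $|x|/\gamma\leq\delta/2$, and the error at $\tau=ix/\gamma$ is at most $|x|^{3}/(4U)\leq x^{2}/4$. Therefore
\[
\big|\E e^{ixS/\gamma}-e^{-x^{2}/2}\big|\leq\frac{|x|^{3}}{4U}e^{-x^{2}/4},\qquad|x|\leq U.
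\]
Esseen's smoothing inequality \cite[Chapter XVI]{Feller} bounds the distance in $(iii)$ by $O(1/U)$, which is the first estimate.

For the second we use \cite[Theorem 1.1]{DGTT}. For a bounded centered variable of variance one, whose characteristic function $\varphi$ has no zero in $|x|\leq r$, it bounds the same distance by an absolute constant times
\[
r^{-1}\Big(1+\log^{+}\log\max_{|x|=r}|\varphi(x)|\Big).
\]
For $S/\gamma$ we may take $r=\delta\gamma$, and the maximum is at most $e^{\delta n}$.
\end{proof}

When $k$ is fixed and $\gamma^{2}$ is proportional to $n$, relation $(iii)$ gives the classical rate $n^{-1/2}$. Independent blocks of $k-1$ equal signs show that the factor $k^{3}$ in $(ii)$ cannot be replaced by $o(k)$. We have not determined the optimal power.

\begin{remark}
Lemma \ref{lem:barrier} also produces many solutions of $J_{k}^{n}[P]=0$. Let $K$ be a real multiaffine polynomial of degree less than $k$, with $K(0)=0$ and $|\partial_{j}K|\leq1/2$ on the polydisc of radius $4$. Then $Z$ has no zero on the closed unit polydisc, so $2^{-n}Z(x)$ defines a probability measure on $\{-1,1\}^{n}$. Its mixed cumulants are the coefficients of $K$, and therefore $J_{k}^{n}[P]=0$. Thus, up to a rescaling that depends only on $k$, the gradient bound of Lemma \ref{lem:gradient} is sufficient as well as necessary for $K$ to be the cumulant polynomial of $n$ random signs.
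\end{remark}

\end{document}
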